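# Compressive Sensing without Sparsity: A Two-Thirds Law for Over-parameterized Federated Learning over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL) over a multiple access channel (MAC), clients can shorten their updates with a common Gaussian sensing matrix and let the server run a sparse recovery algorithm on the superposed signal. Guarantees for this design assume that the updates are nearly sparse. The updates of a wide neural network are not, and their recovery fails almost completely. We show that training can nevertheless succeed, and we determine when. Consider a one-hidden-layer ReLU network of width $M$, one fixed sensing matrix with $n$ rows, and a decoder that returns $s\le n$ nonzero entries. The threshold is $s\sqrt n\approx M$. Above it, orthogonal matching pursuit, basis pursuit and every other decoder with a symmetry and a correlation property train the network at the exponential rate of uncompressed FL, once their output is multiplied by an explicit scalar. The test predictions are those of the neural tangent kernel. Below the threshold, no column-symmetric sparse decoder fits an eight-point dataset in a comparable number of rounds, whatever its step sizes, momentum or error feedback. Hence $M^{2/3+o(1)}$ channel uses per round are necessary and sufficient for FL by sparse recovery. The main step is a general identity: on a dense signal, a sparse decoder gets linear functionals right up to a shrinkage factor that the server can observe.

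## 1 Introduction

In FL, $C$ clients train a shared model without pooling their data. Under federated averaging (FedAvg; McMahan et al., 2017), client $c$ takes $K$ local gradient steps from the global model $W(t)$ and reports the resulting increment $\Delta_c(t)$. The server then sets

$$W(t+1)=W(t)+\frac1C\sum_{c=1}^C\Delta_c(t).$$

For large models, transmitting the increments is the dominant cost.

### 1.1 Over-parameterized FL and Lazy Training

A sufficiently wide network stays close to its linearization, and its training is governed by the neural tangent kernel (NTK) (Jacot et al., 2018; Du et al., 2019; Chizat et al., 2019). Huang et al. (2021) used this to prove exponential convergence of FedAvg. The rate does not depend on the width $M$, but the cost of a round is proportional to $M$.

### 1.2 Compressed FL-MAC

A MAC adds the transmitted signals, so it combines naturally with linear compression. Our starting point is the COFL-MAC scheme of *Compressed Over-parameterized Federated Learning for Multiple Access Channels*, cited below as [COFL]. There, every client sends $A\Delta_c(t)$ for a fixed Gaussian matrix $A$, and the server decodes the sum by orthogonal matching pursuit (OMP). The analysis assumes that the aggregate update is sparse and is recovered with relative error bounded below one (Assumptions 3 and 4 of [COFL]).

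Related analyses make similar assumptions (Rothchild et al., 2020; Tang et al., 2021). Tang et al. (2021, Remark 1) observe that their method can converge when their sparsity condition fails, and leave the explanation open.

For wide networks the failure is extreme. Lazy updates are small, but they are spread over all neurons: any $s$ coordinates carry only about an $s/M$ fraction of the energy (Lemma 3). This raises two questions. Why should sparse recovery train such a network at all, and how many measurements does it need?

### 1.3 Contributions

We show that both answers are governed by

$$\zeta=\frac{s\sqrt n}{M}.$$

The following summary suppresses factors polynomial in $\log M$ and in the other problem parameters, including the number of rounds.

- **Sparse decoding of dense signals (Proposition 1).** Let $u\in\mathbb R^p$ be the aggregate update, let $z=Au+\xi$ be the received signal, and let $q$ be the decoder's output. Along each prediction gradient $v$,
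$$\langle v,q\rangle\approx\frac np\cdot\frac{\langle Aq,z\rangle}{\|z\|^2}\,\langle v,u\rangle .$$
The formula is the same for all symmetric decoders. It holds along the whole trajectory, although $A$ is never redrawn.

- **Convergence (Theorem 1).** If $\zeta\gg1$, dividing by this factor gives exponential convergence at the FedAvg rate. This holds for every dataset with a nonsingular NTK and every partition among clients. Nothing is assumed about sparsity or recovery.

- **A matching converse (Theorem 2).** If $\zeta\ll1$, a sparse decoder that keeps the weights bounded cannot move the predictions on any dataset. On a parity dataset, a symmetric decoder fails even with unbounded weights.

The threshold has a short explanation. A coordinate of $u$ has size $M^{-1/2}$ and is observed through interference of size $n^{-1/2}$. The server therefore guesses its sign with advantage $\sqrt{n/M}$. Moving $s$ weights by order one then shifts a prediction in the right direction by $s\sqrt{n/M}/\sqrt M=\zeta$. Since $s\le n$, the best choice needs $n\approx M^{2/3}$.

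Section 2 gives the model, Section 3 the analysis, and Section 4 a discussion with related work. The lemmas are proved in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\circ$ is the entrywise product. The function $\tanh$ acts entrywise. For a vector, $\operatorname{diag}$ gives the corresponding diagonal matrix, and for a matrix it gives the diagonal part. The columns of $A$ are $a_j$.

## 2 Sparse Recovery in an Over-parameterized FL-MAC Setup

### 2.1 FL-NTK Framework

There are $D$ samples $(x_i,y_i)$ with $x_i\in\mathbb R^N$, $\|x_i\|=1$ and $|y_i|\le1$. They are divided arbitrarily among $C\le D$ clients. We also fix a unit test input $x_0$. As in [COFL], the network is

$$f(W,x)=\frac1{\sqrt M}\sum_{m=1}^M b_m\,\phi(w_m^Tx),\qquad \phi(a)=\max(a,0).$$

The signs $b_m$ are independent, uniform and not trained. The weights $W=(w_m)_m\in\mathbb R^p$, with $p=NM$, start as independent standard Gaussians. The vector of training predictions is $y(t)$, and $r(t)=y-y(t)$. Client $c$ computes $\Delta_c(t)$ by $K$ gradient steps of size $\eta$ on half the sum of its squared errors.

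For $0\le i\le D$, let $v_i=\nabla_Wf(W(0),x_i)$. Its $m$-th block is $M^{-1/2}b_m\mathbf 1\{w_m(0)^Tx_i>0\}x_i$. Let $J$ have rows $v_1,\dots,v_D$, and put

$$H=JJ^T,\qquad \lambda=\lambda_{\min}(\mathbb EH),\qquad \gamma=\frac{\eta K\lambda}{8C}.$$

**Assumption 1.** $\lambda>0$ and $\eta\le\lambda/(8KD^2)$.

We have $\lambda>0$ whenever no two inputs are parallel (Du et al., 2019, Theorem 3.1). We always have $\lambda\le1/2$.

### 2.2 Communication Framework

The matrix $A\in\mathbb R^{n\times p}$ has independent standard Gaussian entries and is drawn once. It acts on the whole update, as in equation (5) and the experiments of [COFL]. (Sensing each neuron separately would take at least $M$ channel uses.)

In round $t=0,\dots,T-1$, the server announces a gain $\beta_t>0$, and client $c$ transmits $\beta_tA\Delta_c(t)/C$. The server receives

$$z(t)=Au(t)+\xi(t),\qquad u(t)=\frac{\beta_t}{C}\sum_c\Delta_c(t),\tag{1}$$

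where the $\xi(t)\sim\mathcal N(0,I_n)$ are independent. Thus $\|u(t)\|^2$ is the signal-to-noise ratio (SNR), for which we set a budget $P$. The downlink is error-free.

All secondary parameters are collected in

$$Q=\frac{NT(P+P^{-1})\log M}{\eta}.$$

By Assumption 1, $Q$ also dominates $C$, $D$, $K$ and $1/\lambda$.

**Assumption 2.** $M\ge3$ and $1\le s\le n\le M/Q^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

Both assumptions are in force throughout. We write $a\lesssim b$, or $a=\tilde O(b)$, when $|a|\le Q^{c}b$ for an absolute constant $c$ that does not depend on $c_0$. The constant $c_0$ is chosen last. We put $\delta=\sqrt{n/M}$.

Round $t$ is *valid* if $\|u(t)\|^2\le P$ and, when $K\ge2$, also $\|r(t)\|\le Q$. Let $t_*\le T$ be the largest integer such that rounds $0,\dots,t_*-1$ are valid.

**Definition 1.** An *$s$-sparse server* chooses $\beta_t$ as a function of $A,z(0),\dots,z(t-1)$. It chooses an increment $W(t+1)-W(t)$ with at most $s$ nonzero entries as a function of $A,z(0),\dots,z(t)$. It is *symmetric* if permuting the columns of $A$, with the received signals fixed, permutes the increments accordingly and leaves the gains unchanged.

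This definition allows arbitrary memory, step sizes, momentum and server-side error feedback. Symmetries are required only up to null sets.

**Definition 2.** A decoder $q=\Psi(A,z)$ with $s$-sparse output is *admissible* if it has two properties. First, $\Psi(A\Pi,z)=\Pi^T\Psi(A,z)$ for every signed permutation matrix $\Pi$. Second, with probability at least $1-M^{-10}$ over $A$, for almost every $z$,

$$\langle Aq,z\rangle\ge\frac{\sqrt s\,\|q\|\,\|z\|}{\log M}>0.\tag{2}$$

Neither property refers to the signal being measured.

**Lemma 1.** *Let $n\ge\log^2M$. The following decoders are admissible: OMP with $s\le n/\log^2M$ iterations; basis pursuit, with $s=n$; and hard thresholding of $A^Tz$ to its $s$ largest entries in magnitude.*

**Algorithm 1: Calibrated COFL-MAC.** Fix an admissible decoder $\Psi$, and put $\rho_t=(1-\gamma)^t\sqrt D\log M$. In round $t$:

1. The clients train locally and transmit as in (1), with $\beta_t=\sqrt P/(2\eta K\sqrt D\rho_t)$.
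2. The server computes $q=\Psi(A,z(t))$ and
$$\hat u(t)=\frac pn\cdot\frac{\|z(t)\|^2}{\langle Aq,z(t)\rangle}\,q,\tag{3}$$
with $\hat u(t)=0$ if the denominator is not positive.
3. The server broadcasts $W(t+1)=W(t)+\hat u(t)/\beta_t$.

This is a symmetric $s$-sparse server.

## 3 Convergence Analysis

### 3.1 Structure of the Transmitted Updates

Let $\mathcal N$ be a $1/M$-net inside the ball of radius $Q$ in $\mathbb R^D$, with $\log|\mathcal N|\lesssim1$. For $\bar\alpha\in\mathcal N$, each neuron block of $\bar u=J^T\bar\alpha$ has norm $\tilde O(M^{-1/2})$. The set of neurons within $\kappa$ of a kink is

$$Z(\kappa)=\Big\{m:\min_{0\le i\le D}|w_m(0)^Tx_i|\le\kappa\Big\}.$$

**Lemma 2.** *The following hold on an event $\mathcal T$ of probability at least $1-M^{-10}$. In (iii) and (iv), $\bar u$ ranges over $J^T\mathcal N$ and $\xi$ over $\xi(0),\dots,\xi(T-1)$.*

*(i) $H\succeq(\lambda/2)I$, $\|r(0)\|\le\rho_0$ and $\|W(0)\|_\infty\le Q$. Also $|Z(\kappa)|\le QM\kappa$ for all $\kappa\ge M^{-1/2}$.*

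*(ii) The $n$ singular values of $A$ lie in $[\sqrt p/2,2\sqrt p]$. For an absolute constant $c_1$ and all $k$, every $k$-sparse unit vector $e$ satisfies $\big|\|Ae\|-\sqrt n\big|\le c_1\sqrt{k\log p}$.*

*(iii) $\|\xi\|+\|A^T\xi\|_\infty+\|A^TA\bar u\|_\infty\lesssim\sqrt n$, and $\|A\bar u+\xi\|^2/n=1+\|\bar u\|^2+\tilde O(n^{-1/2})$.*

*(iv) $\|A^T\pi\|_\infty\lesssim\delta\sqrt n$, where*

$$\pi=\sum_{j=1}^p\bar u_ja_j\tanh\!\big(\bar u_j\langle a_j,\xi\rangle+\bar u_j^2\|a_j\|^2\big)-\|\bar u\|^2\xi .$$

Call a neuron *flipped* in a round if some local gradient of that round uses an activation indicator for it that differs from the initial one. Let $F_t$ be the largest number of flipped neurons in any of the rounds $0,\dots,t$, and put

$$E_t=1+\delta\sqrt{F_t}.$$

**Lemma 3.** *On $\mathcal T$, the following hold for every $s$-sparse server and every $t<t_*$.*

*(a) Whenever a local gradient is evaluated in round $t$, each neuron is within $Q/\sqrt M$ of $w_m(t)$. Moreover, $F_t\le sT+Q^2\sqrt M$.*

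*(b) $u(t)=J^T\alpha(t)+e(t)$ with $\|\alpha(t)\|\le Q$ and $\|Ae(t)\|\lesssim E_t$. Also $\|u(t)\|_\infty\lesssim\|u(t)\|/\sqrt M$.*

*(c) $\|r(t)-H\alpha(t)/\beta_t\|\le(1-2\gamma)\|r(t)\|$.*

By (b), every $s$-sparse vector $q$ satisfies

$$\|q-u(t)\|^2\ge\big(1-\tilde O(s/M)\big)\|u(t)\|^2.\tag{4}$$

So no sparse decoder recovers the update, and a different mechanism is needed.

### 3.2 What the Server Can Learn

Our tool is a concentration bound for signs observed through a Gaussian channel.

**Lemma 4.** *Let $\sigma$ be a uniform sign vector, and let $z=\mu+B\sigma+\xi$, where $\mu,B$ are deterministic and $\xi$ is an independent standard Gaussian vector. Put*

$$h=B^T\xi+\operatorname{diag}(B^TB)\,\sigma.\tag{5}$$

*For every vector $g=g(z)$ and every $L>0$,*

$$\mathbb P\Big(|\langle g,\sigma-\tanh h\rangle|>2(1+\|B\|^2)\|g\|\sqrt L\Big)\le2e^{-L}.$$

During training, $u(t)$ depends on $A$, so Lemma 4 does not apply directly. We handle this dependence as follows.

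Let $\Omega$ consist of $A$, $W(0)$, $b$ and an independent supply of uniform signs. Fix $t<T$ and net points $\bar\alpha(0),\dots,\bar\alpha(t)$, and put $\bar u(\tau)=J^T\bar\alpha(\tau)$. Let $\mathcal I$ be either $\{t\}$ or $\{0,\dots,t\}$, and stack $z$, $\xi$ and $A\bar u$ over the rounds in $\mathcal I$. A *test* consists of these choices together with:

- a sigma-field $\mathcal F$ generated by a function of $\Omega$;
- a uniform sign vector $\sigma$, determined by $\Omega$ and independent of $\mathcal F$;
- $\mathcal F$-measurable $\mu$ and $B$ such that $A\bar u=\mu+B\sigma$;
- a vector $g$ determined by $\mathcal F$ and $z$.

Define $h$ by (5), using the true channel noise. A test is *active* if $t<t_*$ and each $\bar\alpha(\tau)$ is the net point nearest to $\alpha(\tau)$. For an active test, Lemmas 2(ii) and 3(b) give, on $\mathcal T$,

$$z(\tau)=A\bar u(\tau)+\xi(\tau)+d(\tau),\qquad\|d(\tau)\|\lesssim E_t\quad(\tau\le t).\tag{6}$$

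**Lemma 5.** *Fix an $s$-sparse server and a family of $\exp(\tilde O(1))$ tests. On $\mathcal T$, outside an event of probability $M^{-10}$, every active test with $\|B\|\lesssim1$ satisfies*

$$|\langle g,\sigma-\tanh h\rangle|\lesssim E_t\|g\|.\tag{7}$$

*If also $\|h\|_\infty\lesssim\delta$, then $|\langle g,\sigma\rangle|\lesssim\delta\|g\|_1+E_t\|g\|$.*

We apply Lemma 5 once, to all tests used in this paper, for all $t$ and all choices of net points. There are $\exp(\tilde O(1))$ of them. From now on we work on the resulting event, and $\bar u$ denotes the active choice. The next two lemmas are statements about fixed rules $g$, $\omega$ and $G$, whose tests are included in this family.

The first says that the server knows little about the output signs.

**Lemma 6.** *Let $g\in\mathbb R^M$ be a function of $A,W(0),z(0),\dots,z(t)$. If $t<t_*$, then*

$$|\langle g,b\rangle|\lesssim\delta\|g\|_1+E_t\|g\|.$$

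The second says that a symmetric rule selects a representative sample of coordinates.

**Lemma 7.** *Let $\omega=\omega(A,z(t))\in\mathbb R^p$ satisfy $\omega(A\Pi,z)=\Pi^T\omega(A,z)$ for permutation matrices $\Pi$. Let $G\in\mathbb R^p$ depend only on $W(0)$, $b$ and the net points, and let $\bar G$ be the mean of its entries. If $t<t_*$, then*

$$\Big|\sum_j\omega_j(G_j-\bar G)\Big|\lesssim\|G\|_\infty\big(\delta\|\omega\|_1+E_t\|\omega\|\big).$$

### 3.3 Sparse Recovery of a Dense Update

**Proposition 1.** *Run Algorithm 1, and suppose also that (2) holds. For $t<t_*$ and $0\le i\le D$,*

$$\big|\langle v_i,\hat u(t)-J^T\alpha(t)\rangle\big|\lesssim\frac{E_t}{\delta\sqrt s}+\delta,\qquad\|\hat u(t)\|\lesssim\frac{\sqrt M}{\delta\sqrt s}.\tag{8}$$

*Proof.* Drop the indices $t$ and $i$, and put $R=(E+\delta^2\sqrt s)\|q\|/\sqrt M$.

Take auxiliary signs $\sigma\in\{\pm1\}^p$. The matrix $A'=A\operatorname{diag}(\sigma)$ is independent of $\sigma$, and $\Psi(A',z)=\sigma\circ q$. We use the test with $\mathcal I=\{t\}$, with $\mathcal F$ generated by $(A',W(0),b)$, and with

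$$\mu=0,\qquad B=A'\operatorname{diag}(\bar u),\qquad g=v\circ\Psi(A',z).$$

Lemma 2 gives $\|B\|\lesssim1$, $\|h\|_\infty\lesssim\delta$ and $\|\tanh h-B^T\xi\|_\infty\lesssim\delta^2$. Also $\|g\|\le\|q\|/\sqrt M$ and $\|g\|_1\le\sqrt s\|g\|$. Put

$$\nu=Bg=A(\bar u\circ v\circ q),$$

so that $\|\nu\|\lesssim\|g\|$.

*Step 1: the decoder's output correlates with the noise.* By (7),

$$\langle v,q\rangle=\langle g,\sigma\rangle=\langle g,\tanh h\rangle+\tilde O(R)=\langle\nu,\xi\rangle+\tilde O(R).\tag{9}$$

*Step 2: the noise can be replaced by the received signal.* The vector $B^T\nu$ is also determined by $\mathcal F$ and $z$, so (7) applies to it. Since $\tanh$ is odd, $B\tanh h=\|\bar u\|^2\xi+\pi$. Therefore

$$\langle\nu,A\bar u\rangle=\langle B^T\nu,\sigma\rangle=\|\bar u\|^2\langle\nu,\xi\rangle+\langle\nu,\pi\rangle+\tilde O(R).$$

By Lemma 2(iv), $|\langle\nu,\pi\rangle|\le\|\bar u\|_\infty\|g\|_1\|A^T\pi\|_\infty\lesssim R$. Combining this with (6) and (9) gives

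$$\langle\nu,z\rangle=(1+\|\bar u\|^2)\langle v,q\rangle+\tilde O(R).\tag{10}$$

*Step 3: averaging over coordinates.* Let $G=\bar u\circ v$. Then

$$\langle\nu,z\rangle=\sum_jG_jq_j\langle a_j,z\rangle,\qquad\|G\|_\infty\lesssim\frac1M,\qquad\bar G=\frac{\langle v,\bar u\rangle}p.$$

By Lemma 2(iii), there is a deterministic $\Theta\lesssim\sqrt n$ that bounds $\|A^T(A\bar u+\xi)\|_\infty$. Let $\omega_j$ be $q_j$ times the truncation of $\langle a_j,z\rangle$ to $[-\Theta,\Theta]$. With $S=\operatorname{supp}q$, equation (6) and Lemma 2(ii) give

$$\sum_j\big|q_j\langle a_j,z\rangle-\omega_j\big|\le\|q\|\,\|A_S^Td\|\lesssim\sqrt n\,E\|q\|.$$

Apply Lemma 7 to $\omega$, using $\|\omega\|\le\Theta\|q\|$ and $\|\omega\|_1\le\Theta\sqrt s\|q\|$. Together with the truncation, the error is $\tilde O\big(\sqrt n(\delta\sqrt s+E)\|q\|/M\big)=\tilde O(R)$. Hence $\langle\nu,z\rangle=\bar G\langle Aq,z\rangle+\tilde O(R)$, and (10) becomes

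$$\langle v,q\rangle=\frac{\langle Aq,z\rangle}{p(1+\|\bar u\|^2)}\langle v,\bar u\rangle+\tilde O(R).\tag{11}$$

*Step 4: calibration.* We have $E\lesssim\sqrt n$. By (6) and Lemma 2(iii),

$$\|z\|^2/n=1+\|\bar u\|^2+\tilde O(E/\sqrt n).$$

In particular $\|z\|\lesssim\sqrt n$, so (2) and (3) give $\|\hat u\|\lesssim M/\sqrt{ns}$. This is the second bound in (8). Multiplying (11) by the scalar in (3) gives

$$\langle v,\hat u\rangle=\langle v,\bar u\rangle+\tilde O(E/\sqrt n)+\tilde O\big((E+\delta^2\sqrt s)\|\hat u\|/\sqrt M\big).$$

The first bound follows, since $\delta\sqrt s\le\sqrt n$ and $\|\bar u-J^T\alpha\|\lesssim1/M$. ∎

### 3.4 Convergence Result

**Theorem 1.** *Suppose that $\zeta\ge Q^{c_0}$, and run Algorithm 1 with any admissible decoder. With probability at least $1-M^{-5}$, all rounds are valid and, for every $t\le T$,*

$$\|y-y(t)\|\le\Big(1-\frac{\eta K\lambda}{8C}\Big)^t\sqrt D\log M.\tag{12}$$

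*Moreover, the prediction at the test input satisfies*

$$f(W(t),x_0)=f(W(0),x_0)+(Jv_0)^TH^{-1}\big(y(t)-y(0)\big)+\tilde O\Big(\big(\zeta^{-1}+n/M\big)^{1/4}\Big).\tag{13}$$

As $y(t)$ approaches $y$, the main term in (13) becomes the NTK interpolant.

*Proof.* Work on the event of Section 3.2, intersected with the event in Definition 2. Put $\kappa=(\zeta^{-1}+n/M)^{1/2}$, so that $\kappa^2\le2Q^{-c_0}$. The definitions give

$$\delta\le\kappa,\qquad\frac1{\sqrt s}\le\frac1{\delta\sqrt s}\le\kappa,\qquad\sqrt M\le s\kappa^2,\qquad\frac{\sqrt M}{\delta\sqrt s}=\frac{\sqrt s}{\zeta}\le\sqrt s\,\kappa^2.$$

Also $\kappa^2\ge Mn^{-3/2}+n/M\ge M^{-1/5}$, and hence $\kappa\ge Q/\sqrt M$.

We prove (12) by induction. Lemma 2(i) covers $t=0$. Suppose that $\|r(\tau)\|\le\rho_\tau$ for all $\tau\le t$, where $t<T$. The local bound (B1) in the Appendix gives $\|\Delta_c(\tau)\|\le2\eta K\sqrt D\rho_\tau$. Since also $\rho_0\le Q$, these rounds are valid, so $t<t_*$.

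We have $1/\beta_\tau\lesssim\rho_\tau$, and Proposition 1 yields

$$\|W(\tau+1)-W(\tau)\|\lesssim\rho_\tau\frac{\sqrt M}{\delta\sqrt s}\lesssim\sqrt s\,\kappa^2\qquad(\tau\le t).\tag{14}$$

*Few activations change.* Let $\mathcal M$ be the union of three sets of neurons.

1. The set $Z(Q/\sqrt M)$. Its size is $\tilde O(\sqrt M)=\tilde O(s\kappa^2)$.
2. The neurons with $\|w_m(\tau)-w_m(0)\|\ge\kappa$ for some $\tau\le t+1$. By (14), there are $\tilde O(s\kappa^2)$ of them.
3. The neurons in $Z(2\kappa)$ that the server has changed in rounds $0,\dots,t$.

To count the third set, apply Lemma 7 in each round. Take $\omega$ to be the indicator of the decoder's support, and $G$ the indicator of the coordinates of neurons in $Z(2\kappa)$. Then $\bar G\lesssim\kappa$. Lemma 3(a) gives $F_t\lesssim s$, so $E_t\lesssim1+\delta\sqrt s$. The third set therefore has size $\tilde O(s\kappa+\delta s+\sqrt s)=\tilde O(s\kappa)$.

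Consider a neuron outside $\mathcal M$. If the server has never changed it, its initial margin exceeds $Q/\sqrt M$. Otherwise its initial margin exceeds $2\kappa$ and the server has moved it by less than $\kappa$. In both cases it keeps its initial activations on $x_0,\dots,x_D$ at $W(0),\dots,W(t+1)$. By Lemma 3(a), it is also not flipped in any round up to $t$. Thus $F_t\le|\mathcal M|\lesssim s\kappa$, and

$$\frac{E_t+\delta\sqrt{|\mathcal M|}}{\delta\sqrt s}\lesssim\sqrt\kappa.\tag{15}$$

*The linearization errors cancel.* For $0\le i\le D$, write

$$f(W(t+1),x_i)-f(W(t),x_i)=\frac{\langle v_i,\hat u(t)\rangle}{\beta_t}+\frac{\langle g,b\rangle}{\sqrt M},$$

where

$$g_m=\phi(w_m(t+1)^Tx_i)-\phi(w_m(t)^Tx_i)-\mathbf 1\{w_m(0)^Tx_i>0\}\,(w_m(t+1)-w_m(t))^Tx_i.$$

The vector $g$ is a function of $A$, $W(0)$ and the received signals. It is supported on $\mathcal M$, and $\|g\|\le\|W(t+1)-W(t)\|$. Lemma 6, (14) and (15) give $|\langle g,b\rangle|/\sqrt M\lesssim\sqrt\kappa\rho_t$. Applying Proposition 1 and (15) to the linear term, we obtain

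$$f(W(t+1),x_i)-f(W(t),x_i)=\frac{(Jv_i)^T\alpha(t)}{\beta_t}+\tilde O(\sqrt\kappa\rho_t).\tag{16}$$

*Closing the induction.* By (16) and Lemma 3(c),

$$\|r(t+1)\|\le\big(1-2\gamma+\tilde O(\sqrt\kappa)\big)\rho_t.$$

Since $1/\gamma\lesssim1$, the right side is at most $\rho_{t+1}$ when $c_0$ is large. This proves (12).

Finally, $\|H^{-1}Jv_0\|\lesssim1$. So (16) shows that $f(W(t),x_0)-(Jv_0)^TH^{-1}y(t)$ changes by $\tilde O(\sqrt\kappa)$ in each round. Summing over rounds gives (13). ∎

### 3.5 Matching Converse

The *parity dataset* has $N=4$ and $D=8$. Its inputs are $x=\frac12(1,\epsilon_2,\epsilon_3,\epsilon_4)$ with $\epsilon_j=\pm1$, and its labels are $y=\epsilon_2\epsilon_3\epsilon_4$. No two inputs are parallel, so $\lambda$ is a positive absolute constant and Theorem 1 applies to it.

**Theorem 2.** *Suppose that $\zeta\le Q^{-c_0}$.*

*(a) For every dataset and every $s$-sparse server, with probability at least $1-M^{-5}$,*

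$$\|y(t)-y(0)\|\lesssim\sqrt\zeta\,\max_m\|w_m(t)-w_m(0)\|\qquad\text{for all }t\le t_*.$$

*(b) For the parity dataset and every symmetric $s$-sparse server, with probability $1-\tilde O(\zeta^2)$,*

$$|\langle y,y(t)-y(0)\rangle|\lesssim\sqrt\zeta\qquad\text{for all }t\le t_*.$$

*Proof.* Let $g$ be as in Lemma 6, with at most $sT$ nonzero entries. By that lemma and Lemma 3(a),

$$\frac{|\langle g,b\rangle|}{\sqrt M}\lesssim\|g\|_\infty\frac{\delta s+\sqrt s+\delta\sqrt s\,M^{1/4}}{\sqrt M}\lesssim\sqrt\zeta\,\|g\|_\infty.\tag{17}$$

Indeed, the three terms of the fraction are $\zeta$, $\sqrt{s/M}$ and $\sqrt{\delta\zeta}$. Taking $g_m=\phi(w_m(t)^Tx_i)-\phi(w_m(0)^Tx_i)$ proves (a).

For (b), put $\psi(w)=\sum_iy_i\phi(w^Tx_i)$ and $g_m=\psi(w_m(t))-\psi(w_m(0))$. Then

$$\langle y,y(t)-y(0)\rangle=\langle g,b\rangle/\sqrt M.$$

If $w_j=0$ for some $j\in\{2,3,4\}$, the terms of $\psi(w)$ cancel in pairs. Since $\psi$ is $4$-Lipschitz in each coordinate,

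$$|\psi(w)|\le4\min(|w_2|,|w_3|,|w_4|).$$

So $|g_m|\le8Q$ unless the server has changed all of the last three coordinates of neuron $m$. By (17), it remains to show that such a neuron exists with probability only $\tilde O(\zeta^2)$.

List the coordinates changed in rounds $0,\dots,t_*-1$ as $j_1,j_2,\dots$, in order of first change. Within a round, order them by the norms of their columns in $A$. The list has at most $sT\le p/2$ entries. Let $\mathcal A$ be an event determined by $j_1,\dots,j_{l-1}$. We claim that, for all coordinates $j$ and $j'$,

$$\mathbb P\big(\mathcal A,\ j_l=j,\ j'\notin\{j_1,\dots,j_{l-1}\},\ \mathcal T\big)\le3\,\mathbb P(\mathcal A,\ j_l=j').\tag{18}$$

To prove this, split the left event according to the round $t$ in which $j_l$ is first changed. On the variables $(W(0),b,A,z(0),\dots,z(t))$, consider the map that exchanges columns $j$ and $j'$ of $A$ and fixes everything else.

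Neither coordinate was changed before round $t$. By symmetry of the server, the map therefore preserves $W(\tau)$, $\beta_\tau$, $u(\tau)$ and validity for all $\tau\le t$. It preserves $j_1,\dots,j_{l-1}$, and it turns $j_l$ into $j'$, first changed in the same round.

The map also preserves the law of $(W(0),b,A)$. It multiplies the conditional density of the received signals by

$$\exp\sum_{\tau\le t}\Big(\langle\xi(\tau),d_\tau\rangle-\tfrac12\|d_\tau\|^2\Big),\qquad d_\tau=(a_{j'}-a_j)\big(u_j(\tau)-u_{j'}(\tau)\big).$$

On $\mathcal T$, Lemmas 2 and 3(b) show that the exponent is $\tilde O(\delta)$, so this factor is at least $1/3$. Replace $\mathcal T$ by the condition that the factor is at least $1/3$, change variables, and sum over $t$. This proves (18).

Summing (18) over $j'$ gives

$$\mathbb P(\mathcal A,\ j_l=j)\le\frac6p\,\mathbb P(\mathcal A)+M^{-10}.$$

Apply this three times. Three specified coordinates occupy three specified positions in the list with probability at most $(6/p)^3+3M^{-10}$. A union bound over $M$ neurons and at most $(sT)^3$ choices of positions gives $\tilde O(s^3/M^2)$. Finally, $s^3/M^2\le\zeta^2$ because $s\le n$. ∎

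**Corollary 1 (the two-thirds law).** *Fix a dataset with $\lambda>0$, its partition, $K$, $P$, and a step size satisfying Assumption 1. Let $n=\lfloor M^\theta\rfloor$ with $0<\theta<1$ and $\theta\ne2/3$, and let $M\to\infty$. There is $\varepsilon=\varepsilon(\theta)>0$ such that the following hold for $T\le M^\varepsilon$.*

- *If $\theta>2/3$, Algorithm 1 satisfies (12), and (13) with error $o(1)$, with probability tending to one. The decoder may be basis pursuit, or OMP with $s=\lfloor n/\log^2M\rfloor$.*
- *If $\theta<2/3$ and the dataset is parity, then for every symmetric $s$-sparse server with $s\le n$, the error $\min_{t\le t_*}\|y-y(t)\|$ is bounded away from zero in probability.*

*Proof.* Here $Q\le M^{\varepsilon+o(1)}$. In the first case $\zeta=M^{3\theta/2-1+o(1)}$, and Theorem 1 applies for small $\varepsilon$. In the second case $\zeta\le M^{3\theta/2-1}$, and Theorem 2(b) gives

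$$\sqrt8\,\|y-y(t)\|\ge|8-\langle y,y(0)\rangle|-o(1).$$

The variable $\langle y,y(0)\rangle$ converges in law to a centered Gaussian, which has no atom at $8$. ∎

## 4 Discussions

### 4.1 Impact of MAC

The number of clients enters (12) through the factor $1/C$, as it does for uncompressed FedAvg. The measurement threshold does not depend on how the data are partitioned. In [COFL], the loss of sparsity caused by adding clients is identified as an obstacle to scaling. In the present regime, convergence does not rely on sparsity, so that obstacle disappears.

Both theorems allow any fixed SNR. On a noiseless channel, the server can add the noise in (1) itself, and Theorem 1 applies unchanged. Theorem 2 does require a finite SNR.

### 4.2 Impact of Compressive Sensing

By (4), the decoded vector is useless as a Euclidean approximation of the update. It is useful for training because training only requires $D$ linear functionals to be correct.

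Rescaling is essential for a width-independent rate. The raw OMP output satisfies $\|q\|\le2\|z\|/\sqrt n\lesssim1$. With the gains of Algorithm 1, it would change each prediction by only $\tilde O(\rho_t\sqrt{s/M})$ per round.

Without activation flips we would have $E_t=1$, and Proposition 1 would need only $ns\gg M$. The stronger requirement $s\sqrt n\gg M$ comes from the network's nonlinearity. Below it, the selected weights have to move beyond the range in which their gradients describe their effect. Theorem 2(b) shows that this obstruction is real.

### 4.3 Related Works

**Sparse recovery in FL.** The closest works are [COFL] and Tang et al. (2021). Both combine a fixed sensing matrix with a sparse decoder, and both assume sparsity along the trajectory. Rothchild et al. (2020) use count sketches under heavy-hitter conditions, and note that their bound deteriorates with the dimension without such conditions. Amiri and Gündüz (2020) sparsify at the clients before projecting, which is a nonlinear encoder outside our model. To our knowledge, no earlier result gives a width-independent rate for sparse recovery of dense updates, or a matching measurement threshold. Increasing the transmit gain as updates shrink follows Sery et al. (2021).

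**Linear decoding.** Reconstructing with the transpose of a random sketch gives guarantees governed by the Hessian spectrum rather than the dimension (Yue et al., 2023; Shrivastava et al., 2024). Such updates are dense, so Theorem 2 does not apply to them. The exponent $2/3$ is the cost of sparse recovery, and is not a lower bound for all FL protocols.

**Dense signals and dependent signs.** Gribonval et al. (2012) show that sparse decoders reconstruct incompressible signals poorly. Bayati and Montanari (2012) describe the Lasso exactly when $n$ and $p$ are proportional. Identity (11) concerns $n\ll p$ and all symmetric decoders. It is similar in spirit to the principle that nonlinear Gaussian observations behave like rescaled linear ones (Plan and Vershynin, 2016). Lemma 4 follows Chatterjee's (2007) treatment of conditionally centered Ising spins. The union bound in Lemma 5 is a description-length argument of the kind used in adaptive data analysis (Dwork et al., 2015). The local-step estimates in Lemma 3 follow Huang et al. (2021).

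## 5 Conclusions and Future Work

Sparse recovery can train a wide network without recovering its updates. With a fixed Gaussian sensing matrix, it needs $M^{2/3+o(1)}$ channel uses per round. Standard decoders attain this after a scalar correction, and no symmetric sparse decoder improves the exponent.

Our results concern one hidden layer and a number of rounds up to a small power of $M$, and we have not optimized the powers of $Q$. The converse concerns servers that decode from the sensing matrix and the received signals alone. Deep networks, structured sensing matrices and decoders that use the network's initialization remain to be studied.

## APPENDIX

**Roadmap:** Appendix A states the concentration results that we use. Appendix B proves Lemmas 1–7.

## A Concentration Inequalities

Besides the Hoeffding and Chernoff bounds, we use three facts. For the first two, see Vershynin (2012).

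**Fact 1.** Let $X$ be an $n\times k$ standard Gaussian matrix. With probability at least $1-2e^{-a^2/2}$, every unit vector $e$ satisfies $\big|\|Xe\|-\sqrt n\big|\le\sqrt k+a$.

**Fact 2.** Let $X_j$ be independent standard Gaussians, and let $\omega$ be a fixed vector. With probability at least $1-2e^{-L}$,

$$\Big|\sum_j\omega_j(X_j^2-1)\Big|=O\big(\|\omega\|\sqrt L+\|\omega\|_\infty L\big).$$

**Fact 3** (Chatterjee, 2007, Theorem 1.5(ii)). Let $(X,X')$ be an exchangeable pair on a finite set. Let $\Phi$ be antisymmetric, and put $\varphi(X)=\mathbb E[\Phi(X,X')\mid X]$. Suppose that

$$\tfrac12\,\mathbb E\big[\,|(\varphi(X)-\varphi(X'))\Phi(X,X')|\ \big|\ X\big]\le V.$$

Then $\mathbb P(|\varphi(X)|\ge a)\le2e^{-a^2/(2V)}$.

## B Proofs of the Lemmas

**Proof of Lemma 1.** All three decoders commute with signed column permutations. Ties have probability zero, and the basis pursuit minimizer is almost surely unique and $n$-sparse. We verify (2) under Lemma 2(ii), which concerns $A$ alone. Assumption 2 makes $M$ large, and $\log p\le2\log M$.

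Put $k=\lfloor n/(4c_1^2\log p)\rfloor$. On $k$-sparse unit vectors, $\|Ae\|$ lies between $\sqrt n/2$ and $3\sqrt n/2$.

*Hard thresholding.* We have $\langle Aq,z\rangle=\|q\|^2$ and $\|q\|\ge\sqrt{s/p}\,\|A^Tz\|\ge\sqrt s\|z\|/2$.

*OMP.* Every residual $r$ satisfies $\max_j\langle a_j,r\rangle^2\ge\|A^Tr\|^2/p\ge\|r\|^2/4$. Since $\|a_j\|^2\le4n$, each iteration removes at least a fraction $1/(16n)$ of the squared residual. The vector $Aq$ is an orthogonal projection of $z$, so

$$\langle Aq,z\rangle=\|Aq\|^2\ge\frac{s}{32n}\|z\|^2.$$

Since $s\le k$, we also have $\|Aq\|\ge\sqrt n\|q\|/2$. Together these give $\langle Aq,z\rangle\ge\sqrt s\|q\|\|z\|/12$.

*Basis pursuit.* Comparison with the minimum Euclidean norm solution gives $\|q\|_1\le\sqrt p\|A^+z\|\le2\|z\|$. Split $q$ into blocks $q^0,q^1,\dots$ of $k$ entries, in decreasing order of magnitude. Then

$$\sum_{l\ge1}\|q^l\|\le\frac{\|q\|_1}{\sqrt k},\qquad\|q^0\|\le\frac{2\|z\|}{\sqrt n}+3\sum_{l\ge1}\|q^l\|.$$

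Thus $\|q\|=O(\sqrt{\log M/n})\|z\|$. Since $\langle Aq,z\rangle=\|z\|^2$, (2) follows. ∎

**Proof of Lemma 2.** (i) Hoeffding's inequality puts every entry of $H$ within $\lambda/(2D)$ of its mean. The entries of $W(0)$ and the values $f(W(0),x_i)$ are $1$-sub-Gaussian, which gives the next two bounds. A neuron lies in $Z(\kappa)$ with probability at most $(D+1)\kappa$. Apply the Chernoff bound at $\kappa=2^lM^{-1/2}$ and use monotonicity. This gives $|Z(\kappa)|\le4(D+1)M\kappa\le QM\kappa$.

(ii) Apply Fact 1 to $A^T$ and to every set of $k$ columns of $A$, with a union bound over at most $p^k$ sets for each $k$.

For (iii) and (iv), condition on $J$. Choose $L\lesssim1$ large enough for a union bound over all net points, rounds and coordinates, with failure probability $O(e^{-L})$ for each.

(iii) The vector $A\bar u+\xi$ has law $\mathcal N(0,(1+\|\bar u\|^2)I_n)$, so Fact 2 gives its norm, and likewise that of $\xi$. Given $a_j$, the variables $\langle a_j,\xi\rangle$ and $\langle a_j,A\bar u\rangle-\bar u_j\|a_j\|^2$ are centered Gaussians with standard deviation $\tilde O(\sqrt n)$. Finally, $|\bar u_j|\|a_j\|^2\lesssim n/\sqrt M\le\sqrt n$.

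(iv) Apply Fact 2 with weights $\bar u_j^2$ and deviation parameter $3n+L$, on a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. This gives

$$\big\|A\operatorname{diag}(\bar u)^2A^T-\|\bar u\|^2I\big\|\lesssim\sqrt{n/M}+n/M\lesssim\delta.$$

Each hyperbolic tangent in the definition of $\pi$ equals $\bar u_j\langle a_j,\xi\rangle+\tilde O(\delta^2)$. Since $\|A\operatorname{diag}(\bar u)\|\lesssim1$,

$$\|\pi\|\lesssim\delta\|\xi\|+\delta^2\sqrt p\lesssim\delta\sqrt n.$$

Let $\pi^{(j)}$ be $\pi$ with its $j$-th summand removed. That summand has norm $\tilde O(\delta^2)$, and $\pi^{(j)}$ is independent of $a_j$. A Gaussian tail bound gives $|\langle a_j,\pi^{(j)}\rangle|\lesssim\|\pi^{(j)}\|\lesssim\delta\sqrt n$. Restoring the summand adds $\tilde O(\delta^2\sqrt n)$. ∎

**Proof of Lemma 3.** Let $r^k\in\mathbb R^D$ collect the clients' local residuals after $k$ steps, so that $r^0=r=r(t)$. A local step moves a client's weights by at most $\eta\sqrt D$ times the norm of its residual. It moves each neuron by at most $M^{-1/2}$ times this bound. Since $f(\cdot,x_i)$ is $1$-Lipschitz, $\|r^{k+1}-r^k\|\le\eta D\|r^k\|$. As $\eta KD\le1/16$, every round, valid or not, satisfies

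$$\|r^k\|\le2\|r\|,\qquad\|r^k-r\|\le2\eta KD\|r\|,\qquad\|\Delta_c\|\le2\eta K\sqrt D\|r\|.\tag{B1}$$

(a) Before the last gradient evaluation, a neuron moves by at most $2\eta(K-1)\sqrt{D/M}\|r\|$. In a valid round this is at most $Q/\sqrt M$. A flipped neuron has therefore either been changed by the server or lies in $Z(Q/\sqrt M)$. Now use Lemma 2(i).

(b) Put $\alpha=(\beta_t\eta/C)\sum_{k<K}r^k$ and $e=u-J^T\alpha$. By (B1), $\|\alpha\|\ge\beta_t\eta K\|r\|/(2C)$. The vector $e$ vanishes on unflipped neurons, and each of its blocks has norm at most

$$\frac{\beta_t\eta}{C\sqrt M}\sum_{k<K}\|r^k\|_1\le4\sqrt{D/M}\,\|\alpha\|.$$

By (a) and Assumption 2, $\|e\|\le\frac12\sqrt{\lambda/2}\|\alpha\|$. Since $\|J^T\alpha\|\ge\sqrt{\lambda/2}\|\alpha\|$, we get

$$\|\alpha\|\le\sqrt{8/\lambda}\,\|u\|\le Q.$$

This also gives the bound on $\|u\|_\infty$. By Lemma 2(ii),

$$\|Ae\|\lesssim(\sqrt n+\sqrt{F_t})\sqrt{F_t/M}=\delta\sqrt{F_t}+F_t/\sqrt M.$$

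By (a), either $F_t\le2nT$ or $F_t\le2Q^2\sqrt M$. In both cases $F_t/\sqrt M\lesssim E_t$.

(c) Use $(\lambda/2)I\preceq H\preceq DI$, (B1) and Assumption 1:

$$\Big\|r-\frac{H\alpha}{\beta_t}\Big\|\le\Big(1-\frac{\eta K\lambda}{2C}+\frac{2\eta^2K^2D^2}{C}\Big)\|r\|\le(1-2\gamma)\|r\|.\qquad∎$$

**Proof of Lemma 4.** Condition on $z$, so that $g$ is fixed. The law of $\sigma\in\{\pm1\}^k$ is then proportional to $\exp(\langle z-\mu,B\sigma\rangle-\|B\sigma\|^2/2)$.

Let $\Gamma$ be the off-diagonal part of $B^TB$, so that $\|\Gamma\|\le\|B\|^2$. We have $h=B^T(z-\mu)-\Gamma\sigma$, and the conditional mean of $\sigma_j$ given the other signs is $\tanh h_j$.

Obtain $\sigma'$ by resampling a uniformly chosen coordinate from its conditional law. The pair $(\sigma,\sigma')$ is exchangeable. With $\Phi=k\langle g,\sigma-\sigma'\rangle$, the function in Fact 3 is $\varphi(\sigma)=\langle g,\sigma-\tanh h\rangle$.

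Let $\sigma^{(j)}$ be $\sigma$ with sign $j$ reversed. This reversal changes $h_l$ by $2\Gamma_{lj}\sigma_j$. Put $\tilde g_l=g_l\operatorname{sech}^2h_l$. Since $|\tanh''|\le1$, Taylor's theorem gives

$$|\varphi(\sigma)-\varphi(\sigma^{(j)})|\le2|g_j|+2|(\Gamma\tilde g)_j|+2\sum_l\Gamma_{jl}^2|g_l|.$$

The symmetric matrix $(\Gamma_{jl}^2)$ has row sums, and hence norm, at most $\|\Gamma\|^2$. The conditional expectation in Fact 3, including its factor $1/2$, is therefore at most

$$\sum_j|g_j|\,|\varphi(\sigma)-\varphi(\sigma^{(j)})|\le2\|g\|^2(1+\|\Gamma\|+\|\Gamma\|^2)\le2\|g\|^2(1+\|B\|^2)^2.$$

Apply Fact 3 and average over $z$. ∎

**Proof of Lemma 5.** Fix a test. Let $\mathbb Q$ be the law of $(\Omega,z(0),\dots,z(t))$ under which $\Omega$ has its true law and the vectors

$$\bar\xi(\tau)=z(\tau)-A\bar u(\tau)$$

are standard Gaussians, independent of each other and of $\Omega$. Under both laws, regard $u(\tau)$ as the function of $\Omega,z(0),\dots,z(\tau-1)$ defined by the protocol. Put $d(\tau)=A(u(\tau)-\bar u(\tau))$. The likelihood ratio is

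$$\mathcal L=\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_{\tau\le t}\Big(\langle d(\tau),\bar\xi(\tau)\rangle-\tfrac12\|d(\tau)\|^2\Big).$$

Let $Y=\sum_{\tau\le t}\|d(\tau)\|^2$. Each $d(\tau)$ is determined before round $\tau$, so successive Gaussian integration gives $\mathbb E_{\mathbb Q}[\mathcal L^2e^{-Y}]=1$. By Cauchy–Schwarz, every event $\mathcal A$ determined by these variables satisfies

$$\mathbb P(\mathcal A,\ Y\le\Lambda)\le e^{\Lambda/2}\,\mathbb Q(\mathcal A)^{1/2}.$$

Define $\bar h$ by (5) with $\bar\xi$ in place of $\xi$. For integers $\Lambda\ge1$, let

$$\mathcal A_\Lambda=\Big\{|\langle g,\sigma-\tanh\bar h\rangle|>2(1+\|B\|^2)\|g\|\sqrt{2\Lambda+L}\Big\}.$$

Lemma 4, applied conditionally on $\mathcal F$, gives $\mathbb Q(\mathcal A_\Lambda)\le2e^{-2\Lambda-L}$. Hence

$$\mathbb P(\mathcal A_\Lambda,\ Y\le\Lambda)\le\sqrt2\,e^{-(\Lambda+L)/2}.$$

For a suitable $L\lesssim1$, the sum over all $\Lambda$ and all tests is at most $M^{-10}$.

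Outside this exceptional event, take $\Lambda=\lfloor Y\rfloor+1$. For an active test, (6) gives $\Lambda\lesssim E_t^2$, which proves (7) with $\bar h$ in place of $h$. Finally, $\|\bar h-h\|=\|B^Td\|\lesssim E_t$ and $\tanh$ is $1$-Lipschitz, so (7) follows. The last assertion uses $|\tanh h_j|\le|h_j|$. ∎

**Proof of Lemma 6.** Take $\mathcal I=\{0,\dots,t\}$, $\sigma=b$ and $\mu=0$, and let $\mathcal F$ be generated by $(A,W(0))$. Write $A_{[m]}$ and $\bar u_{[m]}$ for the blocks belonging to neuron $m$. The vector $b_m\bar u_{[m]}(\tau)$ does not depend on $b$.

Let column $m$ of $B$ be the stack of the vectors $A_{[m]}b_m\bar u_{[m]}(\tau)$. Then $B$ is $\mathcal F$-measurable and $Bb=A\bar u$. By Lemma 2,

$$\|B\|\le\sqrt T\,\|A\|\max_{m,\tau}\|\bar u_{[m]}(\tau)\|\lesssim1,\qquad\|h\|_\infty\lesssim\delta+\delta^2\lesssim\delta.$$

Apply Lemma 5. ∎

**Proof of Lemma 7.** Index the coordinates by $\mathbb Z_p$, and fix $l\in\mathbb Z_p$. The involution $j\mapsto j'=l-j$ divides the coordinates into pairs and fixed points. Choose an order for each pair.

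Give each pair an auxiliary sign, and let $\Pi_\sigma$ exchange the pairs whose sign is $-1$. Then $A'=A\Pi_\sigma$ is independent of $\sigma$. Let $\mathcal F$ be generated by $(A',W(0),b)$, and take $\mathcal I=\{t\}$. We have $A\bar u=A'\Pi_\sigma\bar u=\mu+B\sigma$, where $\mu$ is $\mathcal F$-measurable and the column of $B$ for the pair $(j,j')$ is

$$\tfrac12(a'_j-a'_{j'})(\bar u_j-\bar u_{j'}).$$

Lemma 2 gives $\|B\|\lesssim1$ and $\|h\|_\infty\lesssim\delta$.

Put $\omega'=\omega(A',z(t))=\Pi_\sigma\omega$ and $g_{(j,j')}=(\omega'_j-\omega'_{j'})(G_j-G_{j'})$. Then

$$\langle g,\sigma\rangle=\sum_{\text{pairs}}(\omega_j-\omega_{j'})(G_j-G_{j'})=\sum_j\omega_j(G_j-G_{l-j}).$$

By Lemma 5, this is $\tilde O\big(\|G\|_\infty(\delta\|\omega\|_1+E_t\|\omega\|)\big)$ for each of the $p$ values of $l$. Averaging over $l$ replaces $G_{l-j}$ by $\bar G$. ∎
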